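# The Sensor Capture Probability in ToA Asynchronous Localization with Large Random Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-likelihood objective of joint ToA localization and synchronization is non-smooth at the sensors, and the convergence proof of the FDLS solver assumes that the iterates stay away from them. We ask how often the estimate is itself exactly a sensor. We consider $N$ independent random sensors whose bounded, compactly supported density is positive and Lipschitz near the source. For Gaussian noise of level $\sigma\ge e^{-\sqrt N}$ with $\sigma^2=o(N/\ln\ln N)$, we determine this probability up to a factor $1+o(1)$ as $N\to\infty$. In dimension $n\ge3$ it is an explicit multiple of $\sigma^n/N^{n-1}$. In the plane there is an extra factor: the probability that a matrix Brownian motion, started at the normalized Fisher information, remains positive definite. If in addition $\sigma^2\gg N/\ln N$, the planar probability is asymptotic to $2/((3\sqrt3-2)\ln N)$, regardless of the density, the source and the noise level.

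**Keywords:** Time-of-Arrival; joint source localization and synchronization; maximum likelihood; non-smooth optimization; Brownian motion in a cone

## 1 Introduction

In asynchronous Time-of-Arrival (ToA) localization, synchronized sensors at known points $p_1,\ldots,p_N\in\mathbb R^n$, $n\ge2$, record a signal emitted at an unknown time $T$ from an unknown point $s^\star$. With unit propagation speed, the readings are

$$t_i=\|s^\star-p_i\|+T+\epsilon_i,\qquad i=1,\ldots,N,\tag{1}$$

where the $\epsilon_i$ are independent centered Gaussians of variance $\sigma^2>0$. The maximum-likelihood (ML) estimate minimizes a non-convex function with conical singularities at the sensors.

Gur, Amar and Sabach [10] minimize this function by their Fast Dual Localization and Synchronization (FDLS) algorithm. Their convergence proof assumes that the iterates eventually keep a positive distance from the sensors [10, Assumption 1], on the grounds that the true source is unlikely to sit exactly on one. A successful run, however, converges to the estimate rather than to the source. This raises the following question.

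*How likely is it that the ML estimate is exactly one of the sensors?*

We call this event *capture*. When it occurs, every run that converges to the capturing sensor violates the assumption. The remedy suggested in [10], a starting point whose value is below that of every sensor, is then unavailable.

Capture is a rare event that concerns global optimality, so asymptotic normality of the estimate does not determine its probability. The plane presents a further obstacle. There, each of about $\frac12\ln N$ distance scales contributes the same amount of noise to the curvature of the objective, and optimality must be checked on all of them.

Our contributions are as follows.

1. Capture has positive probability for every array, source and noise level. For three non-collinear sensors, its probability tends to $1/2$ as $\sigma\to\infty$.

2. For large random arrays with a regular density, and for $\sigma\ge e^{-\sqrt N}$ with $\sigma^2=o(N/\ln\ln N)$, we find the capture probability with its exact leading constant, in every fixed dimension $n\ge 2$. This is the main result.

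3. Within this range, the planar probability is proportional to $\sigma^2/N$ while $\sigma^2\ll N/\ln N$. For $\sigma^2\gg N/\ln N$ it saturates at the universal value $0.6257\ldots/\ln N$.

Section 2 formulates the problem and treats fixed arrays. Section 3 introduces the quantities that appear in the answer, and Section 4 states and proves the main theorem. Section 5 discusses existing work. The supporting proofs are in the appendices.

## 2 Problem Formulation

The sensors are distinct throughout. Let $d(s)=(\|s-p_i\|)_{i=1}^N$, and let $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$. Eliminating $T$ from the ML problem gives

$$\min_{s\in\mathbb R^n}\ \mathcal F(s)\equiv\tfrac12\|\Pi(d(s)-t)\|^2.\tag{2}$$

Capture is the event that some sensor is a global minimizer of $\mathcal F$.

Fix a sensor $x=p_j$. For $i\ne j$ put $d_i=\|x-p_i\|$ and $e_i=(x-p_i)/d_i$, and set $e_j=0$. Define

$$r=\Pi(d(x)-t),\qquad g=\sum_i r_ie_i,\qquad \Delta(h)=d(x+h)-d(x),\qquad b_i(h)=\Delta_i(h)-e_i^Th .$$

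Expanding the square, and using $\sum_i r_i=0$ and $\Delta_j(h)=\|h\|$, we obtain

$$\mathcal F(x+h)-\mathcal F(x)=r^T\Delta(h)+\tfrac12\|\Pi\Delta(h)\|^2,\tag{3}$$

$$r^T\Delta(h)=r_j\|h\|+g^Th+\sum_{i\ne j}r_ib_i(h)=\sum_{i\ne j}r_i\big(\Delta_i(h)-\|h\|\big).\tag{4}$$

Convexity of the norm, the triangle inequality and the AM–GM inequality give

$$0\le b_i(h)\le\min\{2\|h\|,\ \|h\|^2/(2d_i)\},\qquad i\ne j.\tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Fix the array and the source.*

*(i) If $p_j$ is a local minimizer of $\mathcal F$, then $\|g\|\le r_j$. For a non-collinear array, $\|g\|=r_j$ has probability zero.*

*(ii) If $r_i\le0$ for all $i\ne j$, then $p_j$ is a global minimizer. In particular, capture has positive probability.*

*(iii) For three non-collinear sensors, the capture probability tends to $1/2$ as $\sigma\to\infty$.*

FDLS is indeed attracted to such sensors. Let $m_k$ denote its number of inner iterations at outer iteration $k$.

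**Lemma 2.** *Suppose that the array is not collinear, all $t_i>0$, and $\|g\|<r_j$. Fix the initial dual vector of FDLS. There are a ball $U$ centered at $p_j$ and an integer $m_*$ such that FDLS, started in $U$ with $m_k\ge m_*$ and $m_k\to\infty$, converges to $p_j$.*

Positivity of the readings can be arranged by adding a constant to all of them, which leaves $\mathcal F$ unchanged.

## 3 The Random Array Model

### 3.1 Defining the Scales

**Assumption A.** The dimension $n\ge2$, the source $s^\star$ and a probability density $f$ are fixed, and $N\to\infty$.

(i) The sensors are independent with density $f$, and independent of the noise. The density is bounded and compactly supported. It is positive and Lipschitz in a neighborhood of $s^\star$.

(ii) The noise level $\sigma=\sigma_N$ satisfies $\sigma\ge e^{-\sqrt N}$ and $\sigma^2\ln\ln N/N\to0$.

This covers every fixed $\sigma$, and the uniform sensor distribution of [10] with an interior source. Put $\varepsilon=\sigma/\sqrt N$. Part (ii) implies

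$$e^{-c/\varepsilon^2}=o\big((\ln N)^{-A}\big)\quad\text{for all fixed }c,A>0.\tag{6}$$

Let $J(x)$ be the covariance matrix of $(x-p)/\|x-p\|$ when $p$ has density $f$. It is continuous in $x$. It is positive definite, because this unit vector has a density on the sphere. Write $J=J(s^\star)$, so that $\varepsilon^2J^{-1}$ is the large-array Cramér–Rao bound for the location.

For a standard Gaussian $\gamma$, define

$$\Lambda_N=\frac{\kappa_nf(s^\star)\,\sigma^n}{N^{n-1}\det J},\qquad \kappa_n=\operatorname{vol}\{\|h\|\le1\}\cdot\mathbb E\max\{\gamma,0\}^n.\tag{7}$$

Thus $\kappa_2=\pi/2$ and $\kappa_3=4\sqrt{2\pi}/3$. We shall see that $\Lambda_N$ is asymptotically the expected number of sensors near $s^\star$ that pass the test of Lemma 1(i).

### 3.2 Describing the Curvature in the Plane

We identify $w\in\mathbb R^3$ with the symmetric matrix

$$\begin{pmatrix}w_3+w_1/\sqrt2&w_2/\sqrt2\\ w_2/\sqrt2&w_3-w_1/\sqrt2\end{pmatrix}.\tag{8}$$

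Let $W$ be a standard Brownian motion in $\mathbb R^3$, viewed as a matrix in this way. It will describe the noise in the curvature of $\mathcal F$, with time proportional to the logarithm of the inverse length scale. Define

$$Q(\tau)=\mathbb P\big(J+W(u)\succ0\ \text{ for all }u\in[0,\tau]\big),\qquad \tau_N=\frac{\pi f(s^\star)\,\sigma^2\ln N}{4N}.\tag{9}$$

For $n\ge3$ we use the convention $Q\equiv1$ and $\tau_N=0$. The following lemma is proved in Appendix A.

**Lemma 3.** *For $n=2$, the function $Q$ is continuous, positive and non-increasing, with $Q(0)=1$ and*

$$\lim_{\tau\to\infty}\tau Q(\tau)=\frac{\det J}{3\sqrt3-2}.$$

## 4 Asymptotic Analysis of Capture

Let $P_N$ be the probability of capture, over both the array and the noise.

**Theorem 1.** *Under Assumption A,*

$$P_N=(1+o(1))\,\Lambda_N\,Q(\tau_N).$$

*In particular, $P_N\sim\Lambda_N$ for $n\ge3$. For $n=2$,*

$$P_N\sim\begin{cases}\dfrac{\pi f(s^\star)\,\sigma^2}{2N\det J}&\text{if }\sigma^2\ln N/N\to0,\\[3mm] \dfrac{2}{(3\sqrt3-2)\ln N}&\text{if }\sigma^2\ln N/N\to\infty.\end{cases}$$

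The proof rests on two propositions, which are proved in Appendix B under Assumption A.

We use the notation of Section 2 with $j=N$. Let $\mathbb P_x$ denote probability given $p_N=x$. From now on, "array" refers to $\mathbf p=(p_1,\ldots,p_{N-1})$. Define

$$\mathcal A=\{x\text{ is a global minimizer of }\mathcal F\},\qquad \mathcal L=\{\|g\|\le r_N\}.$$

Lemma 1 gives $\mathcal A\subseteq\mathcal L$. The constants $c,C>0$ may change from line to line and depend only on $n$, $f$ and $s^\star$. All estimates are for large $N$. Let $\phi_J$ be the centered Gaussian density with covariance $J$.

**Proposition 1** (The first-order test)**.** *Write $x=s^\star+\varepsilon z\in\operatorname{supp}f$. There are $\rho_0>0$ and sets $\mathcal G_x$ of arrays, of probability at least $1-e^{-cN}$, such that:*

*(i) On $\mathcal G_x$ we have $\mathbb P_x(\mathcal A\mid\mathbf p)\le CN^{-n/2}e^{-c\|z\|^2}$.*

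*(ii) On $\mathcal G_x$, if $\|x-s^\star\|\le\rho_0$ and $R_0\ge0$, then*

$$\mathbb P_x(\mathcal L,\ r_N\ge\sigma R_0\mid\mathbf p)\le CN^{-n/2}e^{-c(\|z\|^2+R_0^2)}.$$

*(iii) For fixed $z$, we have $N^{n/2}\,\mathbb P_x(\mathcal L\cap\mathcal G_x)\to\kappa_n\phi_J(Jz)$.*

**Proposition 2** (From the test to global optimality)**.** *For each $\eta\in(0,1)$ there is $\rho\in(0,\rho_0]$ such that $q=\mathbb P_x(\mathcal A\mid\mathbf p,r_N,g)$ satisfies:*

*(i) $q\le Q((1-\eta)\tau_N)+o(1/\ln N)$, outside a set of arrays of probability $o(1/\ln N)$.*

*(ii) $q\ge(1-o(1))\,Q((1+\eta)\tau_N)-o(1/\ln N)$, outside a set of arrays of probability $o(1)$.*

*These estimates are uniform for $\|x-s^\star\|\le\rho$ and $\|g\|\le r_N\le\sigma\ln N$. The exceptional sets do not depend on $(r_N,g)$.*

*Proof of Theorem 1.* For $i\neq j$, the vector $d(p_i)-d(p_j)$ has entries of both signs. Hence $\mathcal F(p_i)-\mathcal F(p_j)$ is a non-constant affine function of the noise, and ties have probability zero. By exchangeability,

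$$P_N=N\int f(x)\,\mathbb P_x(\mathcal A)\,dx.\tag{10}$$

Fix $\eta$, and take $\rho$ from Proposition 2. We substitute $x=s^\star+\varepsilon z$ and note that $N\varepsilon^nN^{-n/2}=\sigma^nN^{1-n}$. Each of the following contributes $o(\Lambda_N/\ln N)$ to (10):

- arrays outside $\mathcal G_x$, since $\sigma\ge e^{-\sqrt N}$;
- points with $\|x-s^\star\|>\rho$, by Proposition 1(i) and (6);
- the event $r_N>\sigma\ln N$ at the remaining points, by Proposition 1(ii);
- the exceptional arrays of Proposition 2(i), by Proposition 1(ii) with $R_0=0$.

Proposition 1(ii)–(iii) and dominated convergence give

$$N\int_{\|x-s^\star\|\le\rho}f(x)\,\mathbb P_x(\mathcal L\cap\mathcal G_x)\,dx\sim\frac{\sigma^n}{N^{n-1}}f(s^\star)\kappa_n\int\phi_J(Jz)\,dz=\Lambda_N.$$

By Proposition 1(ii), this quantity changes by $o(\Lambda_N)$ if we remove the event $r_N>\sigma\ln N$ and the exceptional arrays of Proposition 2(ii).

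Lemma 3 gives $Q(\tau)\ge c/(1+\tau)$. Since $\tau_N=o(\ln N)$, it follows that $1/\ln N=o(Q(2\tau_N))$. Proposition 2 therefore yields

$$(1-o(1))\,Q((1+\eta)\tau_N)\le\frac{P_N}{\Lambda_N}\le(1+o(1))\,Q((1-\eta)\tau_N).$$

By Lemma 3, $Q((1\pm\eta)\tau)/Q(\tau)\to1$ uniformly in $\tau\ge0$ as $\eta\to0$. This proves the general formula. The two planar cases follow from (7), (9) and Lemma 3. ∎

*Remark 1.* (i) For uniform sensors in the unit square and a source at its center, $J=I/2$. Thus $P_N\sim2\pi\sigma^2/N$ at every fixed noise level.

(ii) The saturated regime is one of very noisy readings: individual timing errors exceed the travel time across the array, although the Cramér–Rao bound still tends to zero.

(iii) That bound tends to zero exactly when $\sigma^2=o(N)$. Theorem 1 stops a factor $\ln\ln N$ short of this limit.

## 5 Existing Work

The related literature falls into three groups.

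**Non-smoothness in localization.** For synchronous measurements with positive ranges, Beck, Teboulle and Chikishev [4] show that sensors are not local minimizers. Pun and So [12] establish local strong convexity of the synchronous objective under small noise. For the asynchronous problem, Beck and Pan [2] give conditions for attainment of the minimum, while [10] excludes the sensors by assumption.

**Statistics of the estimate.** Compagnoni, Notari, Antonacci and Sarti [6] describe ML estimation for three planar receivers as a projection onto the set of feasible range differences. Lemma 1(iii) is an elementary computation in that setting. Zeng, Mu, Shi, Chen and Wu [14] study consistency and asymptotic efficiency for many range-difference measurements. Those results concern the scale $\sigma/\sqrt N$ of the estimation error and do not resolve atoms at the sensors.

**The Weber problem and multiscale methods.** The closest result known to us is due to Drezner and Simchi-Levi [8]. They find that the minimizer of the sum of distances to $N$ uniform points in a disk is one of these points with probability approximately $1/N$. Their objective is convex, so the first-order test decides optimality. Our factor $\Lambda_N$ is the counterpart of their formula, whereas $Q(\tau_N)$ comes from non-convexity.

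The conditions in Lemma 1(i) and (ii) adapt the classical vertex test [11] and Witzgall's majority principle [13]. Treating logarithmic scale as Brownian time is standard for log-correlated fields; see, for example, [9]. The exit-time asymptotics behind Lemma 3 are due to DeBlassie [7] and to Bañuelos and Smits [1]. We know of no earlier asymptotic formula for the capture probability in ToA localization.

## 6 Conclusion

The asynchronous ToA estimate coincides with a sensor with positive probability, even when the source does not. Under Assumption A we determined this probability to first order, and thereby the chance that the sensor-avoidance assumption of FDLS excludes the ML estimate. In the plane the answer involves Brownian motion in the cone of positive definite matrices, and it saturates at a universal multiple of $1/\ln N$. Noise variances of order $N/\ln\ln N$ and above, and non-Gaussian noise, remain open.

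## A Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* By (3)–(5), the increment of $\mathcal F$ is $r_j\|h\|+g^Th+O(\|h\|^2)$. This gives the inequality in (i). Since $r_j=-\sum_{i\ne j}r_i$,

$$r_j^2-\|g\|^2=\sum_{i,l\ne j}r_ir_l\,(1-e_i^Te_l).\tag{11}$$

For a non-collinear array, this is a non-zero polynomial in the non-degenerate Gaussian vector $(r_i)_{i\ne j}$. It therefore vanishes with probability zero.

Part (ii) follows from (3), the last expression in (4), and $\Delta_i(h)\le\|h\|$.

For three non-collinear sensors, (11) shows that $\|g\|\le r_j$ holds exactly when the other two residuals are non-positive. By (i) and (ii), this characterizes global optimality of $p_j$. As $\sigma\to\infty$, the vectors $r/\sigma$ at the three sensors converge jointly in law to the same vector $\Pi\gamma$, with $\gamma$ standard Gaussian. Almost surely $\Pi\gamma$ has one or two positive entries, and the two cases are equally likely by symmetry. ∎

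*Proof of Lemma 2.* At $s^k$, FDLS sets $v_i=-u_i=(s^k-p_i)/\|s^k-p_i\|$, using fixed unit vectors when $s^k=p_i$. With $\bar t=\frac1N\sum_it_i$, it then applies $m_k$ accelerated projected gradient steps to the dual of the minimization of

$$\Psi_k(s)=\frac{N-1}{2N}\sum_i\|s-p_i\|^2+\frac1N\sum_{i<l}u_i^T(s-p_i)\,v_l^T(s-p_l)+\sum_it_iu_i^T(s-p_i)+\bar t\sum_i\|s-p_i\|.$$

As $s^k\to p_j$, the gradient at $p_j$ of the terms not involving the index $j$ tends to $g$. The smooth terms involving $j$ have gradient at $p_j$ of norm at most

$$t_j+\frac1N\sum_{i\ne j}d_i=\bar t-r_j.$$

The remaining term is $\bar t\|s-p_j\|$, and $\|g\|+\bar t-r_j<\bar t$. Hence $0\in\partial\Psi_k(p_j)$ whenever $s^k$ lies in a small closed ball $U$ around $p_j$.

The quadratic part of $\Psi_k$ is $\frac1N\sum_{i<l}\big(\|s\|^2+(u_i^Ts)(v_l^Ts)\big)$. Each summand is non-negative, and the sum vanishes at some $s\ne0$ only if all $s^k-p_i$ are parallel to $s$. By non-collinearity and compactness, $\Psi_k$ is uniformly strongly convex for $s^k\in U$. Its minimizer is thus $p_j$.

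The dual feasible set is a fixed product of balls. The $O(1/m)$ bound for the primal iterates of the dual accelerated method [3, Theorem 4.1] then gives $\|s^{k+1}-p_j\|\le M/m_k$ whenever $s^k\in U$, with $M$ independent of $k$. For large $m_*$, the claim follows by induction. ∎

*Proof of Lemma 3.* Monotonicity, positivity and $Q(0)=1$ are immediate. Continuity holds because $J+W(\tau)$ is almost surely non-singular at each fixed time.

We use the following result [7], [1]. Consider an open cone in $\mathbb R^3$ over a smooth spherical domain $\Omega$. Let $m>0$ be the principal Dirichlet eigenfunction of $\Omega$, with eigenvalue $\alpha(\alpha+1)$, $\alpha>0$. As $\tau\to\infty$, the probability that Brownian motion started at $w$ stays in the cone until time $\tau$ is asymptotic to

$$\frac{\Gamma((\alpha+3)/2)}{\Gamma(\alpha+3/2)}\left(\frac{\|w\|^2}{2\tau}\right)^{\alpha/2}m\!\left(\frac w{\|w\|}\right)\frac{\int_\Omega m}{\int_\Omega m^2}.$$

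Under (8), the positive definite matrices form the cone $w_3>\|w\|/\sqrt3$, and the determinant is $(3w_3^2-\|w\|^2)/2$. This homogeneous quadratic is harmonic, positive in the cone and zero on its boundary. Hence $\alpha=2$, and we may take $m=L(w_3)$ on the sphere, where $L(y)=(3y^2-1)/2$. Since

$$\int_{1/\sqrt3}^1L=\frac1{3\sqrt3},\qquad\int_{1/\sqrt3}^1L^2=\frac{3\sqrt3-2}{15\sqrt3},$$

we obtain $Q(\tau)\sim\dfrac{\det J}{5\tau}\cdot\dfrac5{3\sqrt3-2}$. ∎

## B Proofs of Propositions 1 and 2

Sums over $i$ now run over $i<N$. Let $E$ be the $N\times n$ matrix with rows $e_1^T,\ldots,e_N^T$, and let $\hat J=E^T\Pi E/N$.

We use the inequalities of Hoeffding, Bernstein and Chernoff, and the following consequence of Dudley's entropy bound and Gaussian concentration; see [5].

**(G)** Let $\gamma_i$ be independent standard Gaussians. Let $\varphi_i$ be functions on a fixed bounded subset of a Euclidean space, with supremum norm and Lipschitz constant at most $L_i$. If $\sum L_i^2\le CN$, then

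$$\mathbb P\Big(\sup\Big|\sum\gamma_i\varphi_i\Big|>\lambda\sqrt N\Big)\le Ce^{-c\lambda^2}\qquad\text{for all }\lambda>0.$$

We first control the part of (3) that does not involve the noise.

**Lemma A.** *For each $\delta\in(0,1)$ there are $\rho_\delta\in(0,1/e]$ and $c_\delta>0$ with the following property. For every $x\in\operatorname{supp}f$, outside a set of arrays of probability at most $e^{-c_\delta N}$:*

*(i) $\|\hat J-J(x)\|\le\delta$.*

*(ii) For all $\|h\|\le\rho_\delta$,*

$$\|b(h)\|\le\delta\sqrt N\|h\|,\qquad\Big|\tfrac1N\|\Pi\Delta(h)\|^2-h^TJ(x)h\Big|\le4\delta\|h\|^2.$$

*(iii) For all $\|h\|\ge\rho_\delta$, we have $\|\Pi\Delta(h)\|^2\ge c_\delta N$.*

*Proof.* Part (i) follows from Hoeffding's inequality. For $\|h\|\le\rho_\delta$, (5) gives

$$\|b(h)\|^2\le\|h\|^2\Big(1+\sum\min\{2,\rho_\delta/d_i\}^2\Big).$$

Since $f$ is bounded, the mean of each summand tends to zero with $\rho_\delta$, uniformly in $x$. Hoeffding's inequality gives the first bound in (ii). The second follows from the first, part (i), and $\Delta(h)=Eh+b(h)$.

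For (iii), set $\chi_h(p)=\|x+h-p\|-\|x-p\|-\|h\|$. For $x,p\in\operatorname{supp}f$, this function is uniformly bounded and $2$-Lipschitz in $h$. For large $h$, its tangential and radial derivatives are $O(\|h\|^{-1})$ and $O(\|h\|^{-2})$. It is therefore uniformly Lipschitz in $\tilde h=h/(1+\|h\|)$, and extends to the closed unit ball.

For $\tilde h\ne0$, its level sets in $p$ lie on hyperboloids, paraboloids, hyperplanes or lines, so they have measure zero. Its variance under $f$ is thus positive. By compactness, the variance is bounded below uniformly for $x\in\operatorname{supp}f$ and $\|h\|\ge\rho_\delta$. Hoeffding's inequality on a fixed finite net of values of $\tilde h$ gives a uniform positive lower bound for the empirical variance of $\chi_h(p_i)$, $i<N$. Finally, $\|\Pi\Delta(h)\|^2$ is at least $N-1$ times this empirical variance. ∎

Next we separate the noise by scale. Put $\ell=\ln\ln N$ and $a_k=e^{-k}$. Let $K$ be the largest integer with $Na_K^2\ge\ell$, so that $K\sim\frac12\ln N$. For independent standard Gaussians $\gamma_i$, independent of the array, define

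$$Y(h)=\frac1{\sqrt N}\sum_{d_i>a_K}\gamma_ib_i(h),\qquad H_k=\frac1{\sqrt N}\sum_{d_i>a_k}\gamma_i\,\frac{I-e_ie_i^T}{d_i}.$$

For $0<\|h\|\le1/e$, let $k(h)=\min\{K,\lfloor\ln(1/\|h\|)\rfloor-1\}$. The sensors omitted from $Y$ satisfy

$$\mathbb E\sum_{d_i\le a_K}d_i^{-1}\le CNa_K\le C\sqrt{N\ell},\tag{12}$$

because $f$ is bounded and $n\ge2$.

**Lemma B.** *Uniformly for $x$ near $s^\star$, the following hold outside a set of arrays of probability $O((\ln N)^{-2})$.*

*(i) $\#\{i:d_i\le a\}\le CNa^2$ for all $a\ge a_K$, and $\sum d_i^{-1}\le CN$.*

*(ii) Given the array and $\lambda>0$, with probability at least $1-CKe^{-c\lambda^2}$,*

$$\big|Y(h)-\tfrac12h^TH_{k(h)}h\big|\le\lambda\|h\|^2\qquad\text{for all }0<\|h\|\le1/e.$$

*(iii) Let $n=2$ and $\nu=\pi f(x)/2$. Given the array, there is a copy of $W$, independent of $\{\gamma_i:d_i\le a_K\}$, such that with probability at least $1-CKe^{-c\lambda^2}$,*

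$$\|H_{\lfloor u/\nu\rfloor}-W(u)\|\le\lambda\qquad\text{for all }u\in[0,\nu K].$$

*Proof.* (i) The count at radius $a_k$ is binomial with mean at most $CNa_k^2$. By Chernoff's inequality, it exceeds a suitable multiple of $Na_k^2$ with probability at most $e^{-3\ell}$. A union bound over $0\le k\le K$ proves the first claim. Summing over annuli then bounds $\sum_{d_i>a_K}d_i^{-1}$ by $CN$. By (12) and Markov's inequality, the remaining sum exceeds $N$ with probability $O(a_K)$.

(ii) Fix $k$. Write the vectors with $k(h)=k$ as $h=a_ku\omega$, where $\|\omega\|=1$. Here $u\in(e^{-2},e^{-1}]$ if $k<K$, and $u\in(0,e^{-1}]$ if $k=K$. Then

$$\frac{Y(h)-\frac12h^TH_kh}{\|h\|^2}=\frac1{\sqrt N}\sum_{d_i>a_K}\gamma_i\varphi_i(u,\omega),$$

with the following coefficients.

If $d_i\le a_k$, then $k<K$ and $\varphi_i=b_i(h)/\|h\|^2$. Since $b_i$ is $2$-Lipschitz and $b_i(0)=0$, we can take $L_i=C/a_k$.

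If $d_i>a_k$, we use the expansion

$$\sqrt{1+2vy+v^2}=1+vy+\tfrac12v^2(1-y^2)+v^3\psi(v,y),$$

where $\psi$ is smooth on $[0,1/e]\times[-1,1]$. It gives $\varphi_i=a_kd_i^{-2}u\,\psi(a_ku/d_i,\,e_i^T\omega)$, so we can take $L_i=Ca_k/d_i^2$.

Part (i) implies $\sum L_i^2\le CN$. Apply (G) and a union bound over $k$.

(iii) If $e_i=(\cos\vartheta_i,\sin\vartheta_i)$, then (8) identifies $I-e_ie_i^T$ with

$$\xi_i=\tfrac12\big(-\sqrt2\cos2\vartheta_i,\ -\sqrt2\sin2\vartheta_i,\ 1\big).$$

The angular average of $\xi_i\xi_i^T$ is $I_3/4$. Given the array, $H_0$ and the increments $H_{k+1}-H_k$ are independent centered Gaussians. The covariance of $H_0$ is bounded, and the increments have covariances

$$\Sigma_k=\frac1N\sum_{a_{k+1}<d_i\le a_k}\frac{\xi_i\xi_i^T}{d_i^2}.$$

For $x$ near $s^\star$ we have $|f(p)-f(x)|\le C\|p-x\|$ for all $p$. Integration in polar coordinates therefore gives $\mathbb E\Sigma_k=\nu I_3+O(a_k)$.

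The entries of the summands, with the indicator of the annulus included, have size and variance at most $C/a_k^2$. Since $Na_k^2\ge\ell$, Bernstein's inequality gives

$$\|\Sigma_k-\mathbb E\Sigma_k\|\le C\sqrt{\ell/(Na_k^2)}$$

with failure probability $O(e^{-3\ell})$, for a large enough $C$. Both errors are geometric in $k$. Hence, outside a set of arrays of probability $O((\ln N)^{-2})$,

$$\sum_{k<K}\|\Sigma_k-\nu I_3\|\le C.\tag{13}$$

Enlarging the probability space if needed, write $H_{k+1}-H_k=\Sigma_k^{1/2}Z_k$ with independent standard Gaussian vectors $Z_k$. Set $W(\nu k)=\sqrt\nu\sum_{l<k}Z_l$, and interpolate by independent Brownian bridges. This construction does not use the $\gamma_i$ with $d_i\le a_K$.

Since $\|\Sigma_k^{1/2}-\sqrt\nu I_3\|^2\le\|\Sigma_k-\nu I_3\|$, (13) shows that every $H_k-W(\nu k)$ is a centered Gaussian with covariance bounded by $C$. The oscillation of $W$ on an interval of length $\nu$ also has a Gaussian tail. A union bound completes the proof. ∎

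*Proof of Proposition 1.* Fix $\delta_0=\frac18\min_{x\in\operatorname{supp}f}\lambda_{\min}(J(x))$. Let $\mathcal G_x$ be the set given by Lemma A for $\delta_0$, and let $\rho_0=\rho_{\delta_0}$. By (1),

$$r=\mu+\sigma\Pi\gamma,\qquad\mu=-\Pi\Delta(-\varepsilon z),\qquad\gamma=-\epsilon/\sigma.$$

Put $R=r_N/\sigma$ and $G=g/(\sigma\sqrt N)$, so that $\mathcal L=\{\|G\|\le R/\sqrt N\}$. Given the array, $(R,G)$ is Gaussian with covariance $\operatorname{diag}(1,\hat J)+O(N^{-1/2})$. Its mean $(\bar R,\bar G)$ satisfies

$$|\bar R|\le\frac{2\|z\|}{\sqrt N},\qquad\|\bar G-\hat Jz\|\le\frac{\|b(-\varepsilon z)\|}{\sigma}.\tag{14}$$

On $\mathcal G_x$ the covariance is uniformly bounded and uniformly positive definite. For fixed $R\ge0$, the section of $\mathcal L$ has volume $\operatorname{vol}\{\|h\|\le1\}\,R^nN^{-n/2}$.

(ii) Lemma A and (14) give $\|\bar G\|\ge c\|z\|$. On $\mathcal L$, consequently,

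$$|R-\bar R|+\|G-\bar G\|\ge c(R+\|z\|).$$

The density of $(R,G)$ on $\mathcal L$ is thus at most $Ce^{-c(R^2+\|z\|^2)}$. Integrating over the sections with $R\ge R_0$ proves the claim.

(iii) For fixed $z$, apply Lemma A with arbitrarily small $\delta$. Together with (14), it shows that the mean and covariance of $(R,G)$ converge in probability to $(0,Jz)$ and $\operatorname{diag}(1,J)$. Integrating over the sections gives the claim, with the density bound from (ii) justifying passage to the limit.

(i) On $\mathcal A$ we have $\mathcal F(x)\le\mathcal F(s^\star)$. This reads $\|r\|^2\le\|r-\mu\|^2$, or $\mu^Tr\le\|\mu\|^2/2$. Let $\tilde{\mathbb P}$ be the law of $r$ with its mean replaced by $\mu/2$. On $\mathcal A$, the density of the original law with respect to $\tilde{\mathbb P}$ is

$$\exp\Big(\frac{\mu^Tr/2-3\|\mu\|^2/8}{\sigma^2}\Big)\le\exp\Big(-\frac{\|\mu\|^2}{8\sigma^2}\Big).$$

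Lemma A(ii)–(iii) and boundedness of the support give $\|\mu\|^2\ge cN\varepsilon^2\|z\|^2=c\sigma^2\|z\|^2$. Under $\tilde{\mathbb P}$, the density of $(R,G)$ is at most $Ce^{-c(R-\bar R/2)^2}$. Hence $\tilde{\mathbb P}(\mathcal L)\le CN^{-n/2}(1+\|z\|)^n$. Since $\mathcal A\subseteq\mathcal L$, these bounds prove (i). ∎

*Proof of Proposition 2.* Let $\delta\le\delta_0$ be a small multiple of $\eta$. We work with arrays satisfying Lemma A for $\delta$ and Lemma B. This excludes a set of probability $O((\ln N)^{-2})$.

Choose $\rho$ much smaller than $\delta$ and $c_\delta$, and so small that $\|J(x)-J\|\le\delta$ and $|f(x)/f(s^\star)-1|\le\delta$ for $\|x-s^\star\|\le\rho$. Call an event *negligible* if its probability, given $(\mathbf p,r_N,g)$, is uniformly $o(1/\ln N)$. By (6), this includes the failure events in (G) and Lemma B when $\lambda$ is a fixed multiple of $1/\varepsilon$.

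**Step 1: The conditional residuals.** Let $V$ be the orthogonal projector of $\mathbb R^{N-1}$ onto the vectors of the form $(\beta_0+\beta^Te_i)_{i<N}$. A prime denotes restriction to the first $N-1$ coordinates. By Lemma A(i), the matrix $\frac1N\sum(1,e_i)(1,e_i)^T$ is uniformly positive definite. Therefore

$$\|Vv\|_\infty\le\frac CN\Big\|\sum v_i(1,e_i)\Big\|\qquad\text{for all }v\in\mathbb R^{N-1}.\tag{15}$$

Since $\sum r_i(1,e_i)=(-r_N,g)$, the conditioning fixes $Vr'$, and $\|Vr'\|_\infty\le C\sigma\ln N/N=o(1)$.

The complementary part is $(I-V)r'=(I-V)(\mu'+\sigma\gamma')$. It is independent of $(r_N,g)$, which is a function of $V\gamma'$ and $\gamma_N$. Using a fresh standard Gaussian vector in $\mathbb R^{N-1}$, again denoted $\gamma$, we can thus realize the conditional law as

$$r'=\sigma\gamma+\theta,\qquad\theta=Vr'+(I-V)\mu'-\sigma V\gamma.$$

We have $\|\mu\|_\infty\le2\rho$. By (15), $\sigma\|V\gamma\|_\infty$ is at most $C\varepsilon$ times the norm of a centered Gaussian vector with bounded covariance. Hence $\|\theta\|_\infty\le C\rho$ outside a negligible event.

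**Step 2: Large displacements.** By (4),

$$r^T\Delta(h)=\sum(\sigma\gamma_i+\theta_i)\chi_h(p_i).$$

The contribution of $\theta$ is at most $C\rho N\le c_\delta N/8$ in absolute value. By (G), applied in the variable $\tilde h$, the Gaussian contribution is at most $c_\delta N/8$ for all $h$, outside a negligible event. Then (3) and Lemma A(iii) give $\mathcal F(x+h)>\mathcal F(x)$ for all $\|h\|\ge\rho_\delta$.

**Step 3: Small displacements.** By (5) and Lemma B(i), $|\sum\theta_ib_i(h)|\le C\rho N\|h\|^2$. Combine this with (3), (4), Lemma A(ii), and Lemma B(ii) for $\lambda=\delta/\varepsilon$. Outside a negligible event, for all $0<\|h\|\le\rho_\delta$,

$$\frac{\mathcal F(x+h)-\mathcal F(x)}N=\frac{r_N\|h\|+g^Th}N+\frac\sigma N\sum_{d_i\le a_K}\gamma_ib_i(h)+\frac12h^T\big(J+\varepsilon H_{k(h)}\big)h+\zeta(h),\tag{16}$$

where $|\zeta(h)|\le C\delta\|h\|^2$. For $n=2$ we also use Lemma B(iii) with the same $\lambda$. Brownian scaling gives, for $\alpha>0$,

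$$\mathbb P\big(\alpha J+\varepsilon W(u)\succ0\text{ for all }u\le\nu k\big)=Q(\varepsilon^2\nu k/\alpha^2).\tag{17}$$

If $k\sim\frac12\ln N$, then $\varepsilon^2\nu k/\tau_N=f(x)/f(s^\star)+o(1)$.

**Step 4: The upper bound.** Only $n=2$ needs proof. At most $C\ell$ sensors have $d_i\le a_K$, so $\sum_{d_i\le a_K}|\gamma_i|\le\ln N$ outside a negligible event. For $\|h\|\ge N^{-1/2}\ln N$, the first two terms on the right of (16) then total at most

$$\frac{4\sigma\|h\|\ln N}{N}\le4\varepsilon\|h\|^2.$$

Let $K'$ be the largest integer with $a_{K'+1}\ge N^{-1/2}\ln N$. Then $K'\le K$ and $K'\sim\frac12\ln N$. On $\mathcal A$, applying (16) on the circle $\|h\|=a_{k+1}$ gives

$$J+\varepsilon H_k\succeq-C\delta I$$

for every $k\le K'$ with $a_{k+1}\le\rho_\delta$. For the boundedly many smaller $k$, the covariance of $H_k$ is bounded independently of $N$. The same inequality therefore holds for them outside a negligible event.

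Thus, apart from negligible events, $\mathcal A$ implies $(1+C\delta)J+\varepsilon W(u)\succ0$ on $[0,\nu K']$. By (17), the probability of this is at most $Q((1-\eta)\tau_N)$ when $\delta$ is small enough. This proves (i).

**Step 5: The lower bound.** By (12), the mean of $\frac\sigma N\sum_{d_i\le a_K}d_i^{-1}$ is at most $C\varepsilon\sqrt\ell=o(1)$. We discard the arrays for which this sum exceeds $(\varepsilon\sqrt\ell)^{1/2}$. They have probability $o(1)$. For the remaining arrays, Markov's inequality shows that

$$\mathcal M=\Big\{\frac\sigma N\sum_{d_i\le a_K}\frac{|\gamma_i|}{d_i}\le\delta\Big\}$$

has conditional probability $1-o(1)$.

The first term on the right of (16) is non-negative. On $\mathcal M$, the second is at least $-\delta\|h\|^2$, by (5). Together with Step 2, this shows that, apart from negligible events, $\mathcal A$ holds whenever $\mathcal M$ holds and

$$J+\varepsilon H_k\succeq C\delta I\qquad\text{for all }k\le K,\tag{18}$$

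with a sufficiently large $C$.

Let $n=2$. By Lemma B(iii), condition (18) follows from $(1-C'\delta)J+\varepsilon W(u)\succ0$ on $[0,\nu K]$, for a suitable constant $C'$. This event is independent of $\mathcal M$. By (17), its probability is at least $Q((1+\eta)\tau_N)$ when $\delta$ is small enough. This proves (ii) in the plane.

Let $n\ge3$. Then $\mathbb E\sum d_i^{-2}\le CN$, so $\sum d_i^{-2}\le N/\varepsilon$ outside a set of arrays of probability $O(\varepsilon)$. For the remaining arrays, Kolmogorov's maximal inequality gives

$$\mathbb P\Big(\max_{k\le K}\varepsilon\|H_k\|>\delta\Big)\le C\varepsilon/\delta^2=o(1).$$

Since $J\succ0$ and $\delta$ is small, (18) holds with probability $1-o(1)$. This completes the proof. ∎
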